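# Complexity of Equivalence for Multiplicity Tree Automata under Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplicity tree automaton can read a DAG in two ways. It can read the tree obtained by unfolding the DAG, or it can sum over the runs that give a single state to each node of the DAG. For the first reading, Marusic and Worrell showed that equivalence over $\mathbb Q$ is interreducible with polynomial identity testing. We show that for the second reading equivalence is decidable, and is EXPSPACE-complete.

The upper bound rests on a small-counterexample theorem: over a field of characteristic zero, two automata that differ on some DAG differ on one of doubly exponential size. Conversely, doubly exponential counterexamples are sometimes necessary. Both lower bounds hold over a fixed three-letter alphabet, for probabilistic automata and for counting the runs of nondeterministic automata, even when the two automata agree on all trees.

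## 1. Introduction

Terms are commonly stored as DAGs, in which one node stands for several occurrences of a subterm. For a deterministic computation this is only a matter of economy. For a probabilistic computation it changes the meaning, since tossing a coin once and using the outcome twice differs from tossing it twice.

Marusic and Worrell (2015) run multiplicity tree automata on DAGs so that every DAG receives the weight of its unfolding. They prove that equivalence over $\mathbb Q$ is logspace interreducible with polynomial identity testing. They also observe, using work of Seidl (1990), that inequivalent automata with $n$ states in total differ on a DAG with at most $n$ nodes. In probabilistic terms, their automata sample a shared node afresh at each use.

The unweighted automata on DAGs of Charatonik (1999) behave differently: a run chooses one state for a shared node, and all parents see that choice. We ask what happens to multiplicity equivalence when weights are summed over runs of this kind. For probabilistic automata, the question is whether two randomised implementations of a finite data type give the same acceptance probability on every straight-line program. For automata with weights $0$ and $1$, it is whether two finite structures admit equally many homomorphisms from every rooted term graph.

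We know of no earlier treatment of this question, and neighbouring results do not settle its decidability. Anantharaman et al. (2005) prove that universality of Charatonik's automata, which read fully compressed DAGs, is undecidable. A run on a fully compressed DAG pulls back to every DAG with the same unfolding, so *language* equivalence on all DAGs is undecidable too. Equality of homomorphism counts from all finite structures is isomorphism (Lovász, 1967), but the proof takes quotients, and arbitrary quotients of term graphs are not term graphs. For restricted classes the problem can be undecidable (Böker et al., 2019). The known reductions to ordinary multiplicity tree automata (Černý and Seppelt, 2025) require bounded treewidth.

In Section 3 we prove that inequivalent automata with $n$ states in total, over an alphabet of rank $m$ and a field of characteristic zero, differ on a DAG with
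$$2^{2^{O(n^2\log(n+m))}}$$
nodes. From the proof we obtain an exponential-space algorithm over $\mathbb Q$.

The proof represents partly built DAGs by polynomials and bounds the length of an ascending chain of spaces of polynomials. These spaces are closed under copying a node. Chains with this closure property stabilise by a Noetherianity theorem of Sam and Snowden (2017), but that theorem gives no bound, and the analogous chains for polynomial automata can have Ackermannian length (Benedikt et al., 2017). Our induction is modelled on the argument of Rackoff (1978) for coverability in vector addition systems, with vanishing to high order in the role of a large counter. It is also related to the bounds of Novikov and Yakovenko (1999) for chains of ideals generated by a derivation. Our spaces are not ideals, and the main work is to recover enough multiplication by interpolation. The idea of obtaining multiplication from substitution is familiar from the Razmyslov–Zubrilin method in the theory of polynomial identities (see Kanel-Belov and Rowen, 2005).

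In Section 4 we prove EXPSPACE-hardness and a doubly exponential lower bound on counterexamples, starting from the theorem of Lipton (1976). Edges of the DAG serve as tokens. This correspondence is known for DAG automata that place states on edges (Berglund et al., 2017; Chiang et al., 2018), where a transition prescribes how many parents a node has. A tree automaton cannot see the parents of a node, so we use cancellation to force the required edges to exist.

## 2. Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. Throughout, $\mathbb F$ is a field of characteristic zero. Rational weights are given in binary, and matrices are given explicitly.

### 2.1 DAGs and Multiplicity Tree Automata

Let $\Sigma$ be a ranked alphabet. We write $\Sigma_k$ for its set of $k$-ary symbols, and call the largest arity $m$ its *rank*. A *DAG* is a finite directed acyclic multigraph with a root from which all nodes are reachable. Each node $v$ has a label $\lambda(v)\in\Sigma_k$, for some $k$, and an ordered list of $k$ successors, which need not be distinct. The *size* of a DAG is its number of nodes. A DAG is *fully compressed* if distinct nodes have distinct unfoldings.

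A *multiplicity tree automaton* (MTA) is a tuple $A=(n,\Sigma,\mu,\gamma)$. Its set of states is $[n]$, it has a transition matrix $\mu(\sigma)\in\mathbb F^{n^k\times n}$ for each $\sigma\in\Sigma_k$, and $\gamma\in\mathbb F^n$ is its final weight vector. It is *probabilistic* if all rows of its transition matrices are probability distributions and $\gamma\in\{0,1\}^n$.

### 2.2 Shared Runs

A *run* of $A$ on a DAG $G$ is a map $\rho$ from the nodes of $G$ to $[n]$. Writing $v_1,\dots,v_k$ for the successors of $v$, we put
$$\mathrm{wt}(\rho)=\prod_v\mu(\lambda(v))_{(\rho(v_1),\dots,\rho(v_k)),\,\rho(v)},\qquad [\![A]\!](G)=\sum_\rho \mathrm{wt}(\rho)\,\gamma_{\rho(\mathrm{root})}.$$
On trees this is the usual weight. Automata $A$ and $B$ are *equivalent under sharing* if $[\![A]\!](G)=[\![B]\!](G)$ for every DAG $G$.

**Example 1.** Let $\sigma_0$ be nullary and $\sigma_2$ binary. Automaton $A$ chooses a uniformly random bit at each leaf and adds bits modulo $2$ at each $\sigma_2$-node. Automaton $B$ chooses a uniformly random bit at every node. Both accept the bit $0$, and both give every tree the weight $1/2$. On the two-node DAG that unfolds to $\sigma_2(\sigma_0,\sigma_0)$, their weights are $1$ and $1/2$ respectively.

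Form the disjoint union of $A$ and $B$ and negate the final weights of $B$. Since DAGs are connected, a run of nonzero weight stays within one of the two automata. The new automaton therefore computes $[\![A]\!]-[\![B]\!]$, and equivalence reduces to deciding whether a single automaton is zero on all DAGs.

### 2.3 Polynomials

A polynomial *vanishes to order $N$* at a point if all its partial derivatives of order less than $N$ are zero there. It vanishes to order $N$ at all points of a linear subspace if and only if it lies in the $N$th power of the ideal of that subspace.

We use two known results. The first follows from complete reducibility and the Cauchy formula, by which only partitions with at most $n$ rows occur in the ring of polynomials in $n$ vectors (see Procesi, 2007, Chapter 9).

**Proposition 2.** *Let $E=\mathbb F^e$ with $e\ge n$. Let $M$ be a finite direct sum of polynomial rings, each in at most $n$ vectors from $E$, with $\mathrm{GL}(E)$ acting by simultaneous substitution. Every $\mathrm{GL}(E)$-stable subspace of $M$ is spanned by the $\mathrm{GL}(E)$-translates of those of its elements that involve only the first $n$ coordinates of each vector.*

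**Proposition 3** (Conca and Herzog, 2003, Lemma 3.2). *Let $I_1,\dots,I_k$ be nonzero ideals of a polynomial ring over $\mathbb F$, each generated by linear forms. Then*
$$I_1\cdots I_k=\bigcap_{\emptyset\ne S\subseteq[k]}\Big(\sum_{i\in S}I_i\Big)^{|S|}.$$
*In particular, $I_1^k\cap\dots\cap I_k^k\subseteq I_1\cdots I_k$.*

## 3. Equivalence under Sharing is in EXPSPACE

Fix an MTA $A=(n,\Sigma,\mu,\gamma)$, where $\Sigma$ has rank $m$. Adding unused states if necessary, we assume $n\ge2$. Put $e=n+m$ and $E=\mathbb F^e$. Subscripted letters $X_v,x_q,y_j,z_q$ denote vectors of $e$ variables.

Section 3.1 defines a chain of spaces that records the behaviour of $A$ on DAGs of increasing size. Section 3.2 contains the interpolation lemmas, Section 3.3 bounds the length of the chain, and Section 3.4 gives the algorithm.

### 3.1 From DAGs to Polynomials

A *program* of size $t\ge0$ has nodes $1,\dots,t$. Each node has a label and a list of successors as in a DAG, and its successors are smaller than itself. A *root* is a node that is not a successor of any node. Thus DAGs, once suitably numbered, are the programs with exactly one root. Runs and their weights $\mathrm{wt}(\rho)$ are defined as before.

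A polynomial $F(X_1,\dots,X_t)$ is *admissible* for a program $G$ if, for each root $v$, it becomes zero when we set $X_v=0$. Equivalently, each of its monomials contains a variable of every root. One may think of an occurrence of a variable of $X_v$ as an edge into $v$ from a node yet to be built. Admissibility then says that every node will be used.

A *list* is a sequence of distinct states, possibly empty. For a run $\rho$, let $\mathrm{list}(\rho)$ consist of the states $\rho(1),\dots,\rho(t)$ in order of first occurrence. For $0\le\ell\le n$, let
$$M^\ell=\bigoplus_{|p|\le\ell}\mathbb F[x_q:q\in p],$$
where $p$ ranges over lists. We write $f_p$ for the components of $f\in M^\ell$. Define $P(G,F)\in M^\ell$ by
$$P(G,F)_p=\sum_{\rho:\ \mathrm{list}(\rho)=p}\mathrm{wt}(\rho)\,F(x_{\rho(1)},\dots,x_{\rho(t)}).$$

Let $V_t^\ell$ be the span of all $P(G,F)$ with $G$ of size at most $t$ and $F$ admissible, and let $V^\ell=\bigcup_tV_t^\ell$. The space $V_0^\ell$ is spanned by the element $\mathbf 1$ that is $1$ at the empty list and zero elsewhere. Discarding the components with $|p|=\ell$ maps $V_t^\ell$ onto $V_t^{\ell-1}$.

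For a polynomial map $\varphi:E\to E$ with $\varphi(0)=0$, let $f\circ\varphi$ be the result of replacing each $x_q$ by $\varphi(x_q)$. The same substitution in $F$ preserves admissibility, so
$$f\in V_t^\ell\quad\Longrightarrow\quad f\circ\varphi\in V_t^\ell.\tag{1}$$

Define a linear functional on $M^n$ by
$$\Lambda(f)=\sum_p\sum_{q\in p}\gamma_q\cdot(\text{coefficient of the monomial }x_{q,1}\text{ in }f_p).$$

**Lemma 4.** *The functional $\Lambda$ is zero on $V_t^n$ if and only if $[\![A]\!]$ is zero on all DAGs of size at most $t$.*

**Proof.** The space $V_t^n$ is spanned by elements $P(G,F)$ in which $F$ is an admissible monomial. For such an element, $\Lambda(P(G,F))=0$ unless $F=X_{v,1}$ for some $v$. This monomial is admissible exactly when $v$ is the only root, and then $\Lambda(P(G,F))=[\![A]\!](G)$. ∎

Next we describe the effect of adding a node. For a list $p$ and a state $q$, let $p\cdot q$ be $p$ if $q\in p$, and $p$ followed by $q$ otherwise. Take $\sigma\in\Sigma_k$, indices $i_1,\dots,i_k\in[e]$, and a polynomial $g$ on $E$ with $g(0)=0$. The *gate* $\Gamma=\Gamma(\sigma;i_1,\dots,i_k;g)$ is the linear operator on $M^\ell$ given by
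$$(\Gamma f)_{p'}=\sum_{p,q:\ p\cdot q=p'}\ \sum_{q_1,\dots,q_k\in p}\mu(\sigma)_{(q_1,\dots,q_k),q}\;g(x_q)\,\frac{\partial^kf_p}{\partial x_{q_1,i_1}\cdots\partial x_{q_k,i_k}}.\tag{2}$$

**Lemma 5.** *The space $V_{t+1}^\ell$ is spanned by $V_t^\ell$ and the elements $\Gamma f$, where $\Gamma$ is a gate and $f\in V_t^\ell$.*

**Proof.** Let $V'$ be the stated span. For a program $G$ of size $r$, write $G\cdot\sigma(u_1,\dots,u_k)$ for its extension by a node with label $\sigma$ and successors $u_1,\dots,u_k$. The chain rule gives
$$\Gamma P(G,F)=\sum_{u_1,\dots,u_k\in[r]}P\Big(G\cdot\sigma(u_1,\dots,u_k),\ g(X_{r+1})\frac{\partial^kF}{\partial X_{u_1,i_1}\cdots\partial X_{u_k,i_k}}\Big).\tag{3}$$
If $F$ is admissible then so are the polynomials on the right, because $g(0)=0$ and the nodes $u_j$ are not roots of the extended program. Hence $V'\subseteq V_{t+1}^\ell$.

For $\varphi\in\mathrm{GL}(E)$, the chain rule expresses $(\Gamma f)\circ\varphi$ as a linear combination of gates applied to $f\circ\varphi$. By (1), both $V'$ and $V_{t+1}^\ell$ are therefore $\mathrm{GL}(E)$-stable. By Proposition 2, it suffices to show that $V'$ contains each $f\in V_{t+1}^\ell$ that involves only the first $n$ coordinates.

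Such an $f$ is unchanged when the other coordinates are set to zero. It is thus a linear combination of elements $P(G',F')$, where $F'$ is an admissible monomial in the first $n$ coordinates. If $G'$ has size at most $t$, this element is in $V'$. Otherwise write $G'=G\cdot\sigma(u_1,\dots,u_k)$ and $F'=F_0(X_1,\dots,X_t)\,g(X_{t+1})$. Here $g(0)=0$, since the last node is a root.

Every root of $G$ is a root of $G'$ or one of the $u_j$, so $F=F_0\prod_{j=1}^kX_{u_j,n+j}$ is admissible for $G$. For $\Gamma=\Gamma(\sigma;n+1,\dots,n+k;g)$, only one term survives in (3), and $\Gamma P(G,F)=P(G',F')$. ∎

### 3.2 Interpolation

Fix $\ell\in[n]$ and omit it from the notation. The *spread* of a tuple of vectors from $E$ is the number of distinct nonzero vectors in it. For $d\ge-1$ and $N\ge1$, put
$$K(d,N)=\{f\in M:\text{each }f_p\text{ vanishes to order }N\text{ at all points of }E^p\text{ of spread at most }d\}.$$
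If $f\in K(d,N)$, then $f_p=0$ whenever $|p|\le d$. In particular $K(\ell,N)=0$, whereas $K(-1,N)=M$.

For the rest of this subsection, fix $d\in\{0,\dots,\ell\}$ and $N\ge1$. A *pattern* on a finite linearly ordered set is a map $\pi$ to $\{0,\dots,d\}$ that takes each of the values $1,\dots,d$, with first occurrences $a_1<\dots<a_d$. We call $a_1,\dots,a_d$ its *anchors*.

Given a pattern $\pi$ on a list $p$, make the invertible linear change of variables
$$x_q=y_{\pi(q)}+z_q\quad(q\in p),\qquad\text{where }y_0=0\text{ and }z_q=0\text{ for each anchor }q.\tag{4}$$
We write $(z)$ for the ideal generated by the $z$-variables. For $f\in M$, collect the coefficients of all $z$-monomials of degree less than $N$ in $f_p$, for all pairs $(p,\pi)$. They form a vector $Jf$ of polynomials in $y=(y_1,\dots,y_d)$. There are at most $(n+1)^n$ lists and at most $(n+1)^n$ patterns on each. The length $D$ of this vector therefore satisfies
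$$D\le(n+1)^{2n}N^{ne}.\tag{5}$$

For $0\le i<j\le d$, let $I_{ij}\subseteq\mathbb F[y]$ be the ideal generated by the coordinates of $y_i-y_j$.

**Lemma 6.**

1. *If $Jf=0$, and $f_p=0$ whenever $|p|<d$, then $f\in K(d,N)$.*
2. *If $f\in K(d-1,N+L)$, then every entry of $Jf$ lies in every $I_{ij}^L$.*

**Proof.** For the first part, let $|p|\ge d$ and let $x\in E^p$ have spread at most $d$. Group the states $q$ with $x_q\ne0$ by the value of $x_q$. While there are fewer than $d$ groups, split a group or form a new one from an ungrouped state. Numbering the groups by their first elements, and giving the remaining states the value $0$, yields a pattern for which $x$ lies in the subspace $z=0$. As $Jf=0$, we have $f_p\in(z)^N$, so $f_p$ vanishes to order $N$ at $x$.

For the second part, an entry of $Jf$ is a scalar multiple of a derivative of some $f_p$, of order less than $N$, restricted to $z=0$. A point with $z=0$ and $y_i=y_j$ has spread at most $d-1$. The entry thus vanishes to order $L$ on the subspace $y_i=y_j$. ∎

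Choose distinct nonzero vectors $b_1,\dots,b_d\in E$, and put $b_0=0$ and $b=(b_1,\dots,b_d)$. Define an ascending chain of finite-dimensional spaces by
$$U_t=\{Jf(b):f\in V_t\}\subseteq\mathbb F^D.$$
We first show that evaluating at other points gives nothing new.

**Lemma 7.** *If $f\in V_t$, then $Jf(y)\in U_t$ for all $y\in E^d$.*

**Proof.** Fix $y$. Since $b_0,\dots,b_d$ are distinct, the Chinese remainder theorem gives a polynomial map $\varphi:E\to E$ such that, for $0\le j\le d$, the expansion of $\varphi(b_j+z)$ agrees with $y_j+z$ in all degrees less than $N$. In particular $\varphi(0)=0$. Then $Jf(y)=J(f\circ\varphi)(b)$, which lies in $U_t$ by (1). ∎

The next lemma is the key step. It is a converse to Lemma 7, up to a factor that vanishes where the $y_j$ collide. A *discriminant* is a polynomial
$$\delta(y)=\prod_{0\le i<j\le d}\xi_{ij}(y_i-y_j),$$
where the $\xi_{ij}$ are nonzero linear forms on $E$. For $d=0$ we have $\delta=1$.

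**Lemma 8.** *Let $u\in U_t$, let $h\in\mathbb F[y]$, and let $\delta$ be a discriminant. There is $f\in V_t$ such that $Jf=h\,\delta^{N+N^2t}\,u$ and $f_p=0$ whenever $|p|<d$.*

**Proof.** By linearity we may assume that $u=JP(G,F)(b)$ with $F$ admissible. We may also assume that $G$ has size exactly $t$, since spare powers of $\delta$ can be absorbed into $h$.

Put $\xi_{ji}=\xi_{ij}$. For $0\le j\le d$, define
$$L_j(X;y)=\pm\prod_{i\ne j}\xi_{ij}(X-y_i)\prod_{\substack{i<i'\\ i,i'\ne j}}\xi_{ii'}(y_i-y_{i'}),$$
with the sign chosen so that $L_j(y_j;y)=\delta(y)$. For $i\ne j$ we have $L_j(y_i;y)=0$. Hence the polynomials $\theta_j=\delta^{N^2}-(\delta^N-L_j^N)^N$ satisfy
$$\theta_j(X;y)\equiv\begin{cases}\delta(y)^{N^2}&\text{if }i=j,\\0&\text{if }i\ne j\end{cases}\qquad\bmod (X-y_i)^N,\tag{6}$$
where $(X-y_i)$ is the ideal generated by the coordinates of $X-y_i$.

For a pattern $\kappa$ on $[t]$ with anchors $a_1,\dots,a_d$, put $Y^\kappa_0=0$, $Y^\kappa_j=X_{a_j}$, and $Y^\kappa=(Y^\kappa_1,\dots,Y^\kappa_d)$. Define
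$$F'=\sum_\kappa h(Y^\kappa)\,\delta(Y^\kappa)^N\;F\Big(\big(X_v-Y^\kappa_{\kappa(v)}+b_{\kappa(v)}\big)_{v\in[t]}\Big)\prod_{v\in[t]}\theta_{\kappa(v)}(X_v;Y^\kappa).\tag{7}$$
We show that $f=P(G,F')$ has the required properties.

First, $F'$ is admissible. Let $v$ be a root and set $X_v=0$. If $\kappa(v)=0$, then the $v$th argument of $F$ becomes zero. If $\kappa(v)\ne0$, then $\theta_{\kappa(v)}(0;y)=0$ by (6) with $i=0$. In both cases the term of $\kappa$ vanishes.

Secondly, suppose that a run uses fewer than $d$ states. For each $\kappa$, two anchors then receive the same state, so $\delta(Y^\kappa)$ becomes zero. Hence $f_p=0$ whenever $|p|<d$.

It remains to compute $Jf$. Let $\pi$ be a pattern on $p$, and let $\rho$ be a run with $\mathrm{list}(\rho)=p$. Because $p$ lists states in order of first occurrence, $\kappa_0=\pi\circ\rho$ is a pattern on $[t]$, and $\rho$ maps its anchors to those of $\pi$. Substitute $X_v=y_{\kappa_0(v)}+z_{\rho(v)}$ in (7), and consider modulo $(z)^N$ the term of a pattern $\kappa$ with anchors $a_1,\dots,a_d$.

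Define $\tau(0)=0$ and $\tau(j)=\kappa_0(a_j)$ for $j\in[d]$, so that $Y^\kappa_j\equiv y_{\tau(j)}$ modulo $(z)$. There are two cases.

- If $\tau$ is not injective, then $\delta(Y^\kappa)\in(z)$, and the term vanishes.
- If $\tau$ is a permutation of $\{0,\dots,d\}$, then $X_v-Y^\kappa_i\in(z)$ for $i=\tau^{-1}(\kappa_0(v))$. By (6), the term vanishes unless $\kappa=\tau^{-1}\circ\kappa_0$. Both patterns have their first occurrences in increasing order, so this equation forces $\kappa=\kappa_0$.

For $\kappa=\kappa_0$ we have $Y^\kappa=y$ exactly. Therefore
$$F'\equiv h(y)\,\delta(y)^{N+N^2t}\,F\big((b_{\pi(\rho(v))}+z_{\rho(v)})_{v\in[t]}\big)\qquad\bmod(z)^N.$$
Multiplying by $\mathrm{wt}(\rho)$ and summing over $\rho$ gives $Jf=h\,\delta^{N+N^2t}u$. ∎

Finally, we show that an element of $V_t$ can be made to vanish at points of small spread without being disturbed near $b$. Call a tuple of vectors a *base point* if its set of nonzero entries is exactly $\{b_1,\dots,b_d\}$.

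**Lemma 9.** *For every $f\in V_t$ and $L\ge1$ there is $\tilde f\in V_t\cap K(d-1,L)$ such that all components of $f-\tilde f$ vanish to order $L$ at all base points.*

**Proof.** By linearity, assume that $f=P(G,F)$, where $G$ has size $r\le t$. The points of $E^r$ of spread at most $d-1$ form a finite union of linear subspaces. The base points of $E^r$ form a finite set disjoint from this union. Choose a polynomial $h$ that is $0$ on the first set and $1$ on the second, and put $H=1-(1-h^L)^L$. Then $H$ vanishes to order $L$ on the first set, and $1-H$ does so on the second.

If $\mathrm{list}(\rho)=p$, the tuples $(x_q)_{q\in p}$ and $(x_{\rho(v)})_{v\in[r]}$ have the same set of entries. Thus $\tilde f=P(G,HF)$ is as required. ∎

### 3.3 Stabilisation

Put $\alpha=n(e+2)+5$. The following proposition says that if short programs account for everything that vanishes to high order at spread $d$, then polynomially longer programs do the same for spread $d-1$.

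**Proposition 10.** *Let $\ell\in[n]$, $0\le d\le\ell$ and $N\ge n+1$. Suppose that*
$$V^{\ell-1}=V_N^{\ell-1}\qquad\text{and}\qquad V^\ell\cap K(d,N)\subseteq V_N^\ell.$$
*Then $V^\ell\cap K(d-1,N')\subseteq V_{N'}^\ell$, where $N'=N^\alpha$.*

**Proof.** We use the notation of Section 3.2. As the $U_t$ form an ascending chain in $\mathbb F^D$, there is $s$ with $N\le s\le N+D$ and $U_s=U_{s+1}$. Put $B=N+N^2s$ and $c=d(d+1)/2$. By (5) we have $D\le N^{\alpha-5}$. Hence $s\le2N^{\alpha-5}$ and $B\le3N^{\alpha-3}$. Since $c\le N^2/2$, it follows that
$$N'\ge\max\{s,\ N+cB,\ N+m\}.$$

*Claim 1. If $t\ge s$ and $U_t=U_s$, then $V_t\cap K(d-1,N')\subseteq V_s$.*

Let $f\in V_t\cap K(d-1,N')$. By Lemma 7 we can write $Jf=\sum_kh_k(y)u_k$, where the $u_k$ form a basis of $U_s$ and each $h_k$ is a linear combination of entries of $Jf$. By Lemma 6, each $h_k$ lies in all the ideals $I_{ij}^{cB}$. Proposition 3, applied to $B$ copies of each $I_{ij}$, gives
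$$h_k\in\prod_{0\le i<j\le d}I_{ij}^B.$$
(For $d=0$ the product is the unit ideal.) In characteristic zero, the $B$th powers of linear forms span all forms of degree $B$. This product is therefore generated by the $B$th powers of discriminants.

By Lemma 8 and linearity, there is $f'\in V_s$ with $Jf'=Jf$ and with $f'_p=0$ whenever $|p|<d$. The same components of $f$ are zero, as $f\in K(d-1,N')$. Lemma 6 and the second hypothesis now give
$$f-f'\in V\cap K(d,N)\subseteq V_N\subseteq V_s.$$
This proves Claim 1.

*Claim 2. $U_t=U_s$ for all $t\ge s$.*

We use induction on $t$. Suppose that $U_t=U_s$. By Lemma 5, it suffices to show that $J(\Gamma f)(b)\in U_s$ for every $f\in V_t$ and every gate $\Gamma$.

By the first hypothesis, some $f^0\in V_N$ agrees with $f$ on all lists of length less than $\ell$. Apply Lemma 9 to $f-f^0$ with $L=N'$, and call the result $f^1$. By Claim 1, $f^1\in V_s$. The remainder $w=f-f^0-f^1$ has the following properties.

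- Every $w_p$ vanishes to order $N'$ at all base points.
- If $|p|<\ell$, then $w_p=-f^1_p$ also vanishes to order $N'$ at all points of spread at most $d-1$.

Let $p'$ be a nonempty list of length at most $\ell$, let $p$ be $p'$ without its last entry, and let $x\in E^{p'}$ be a base point. The restriction of $x$ to $p$ either is a base point or has spread $d-1$. So both $w_{p'}$ and $w_p$ vanish to order $N'$ at $x$. By (2), $(\Gamma w)_{p'}$ is a combination, with polynomial coefficients, of derivatives of order at most $m$ of these two polynomials. It therefore vanishes to order $N'-m\ge N$ at $x$. The component of $\Gamma w$ at the empty list is zero.

Setting $y=b$ and $z=0$ in (4) always gives a base point. Hence $J(\Gamma w)(b)=0$, and
$$J(\Gamma f)(b)=J\big(\Gamma(f^0+f^1)\big)(b)\in U_{s+1}=U_s.$$
This proves Claim 2.

Together, the claims give $V\cap K(d-1,N')\subseteq V_s\subseteq V_{N'}$. ∎

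We can now bound the size of a smallest counterexample.

**Theorem 11.** *Let $T=(n+1)^{\alpha^{n(n+3)/2}}$, where $\alpha=n(n+m+2)+5$. Then $V^n=V_T^n$. Consequently, if two MTAs with $n$ states in total, over an alphabet of rank $m$ and a field of characteristic zero, are not equivalent under sharing, then they differ on a DAG of size at most*
$$T=2^{2^{O(n^2\log(n+m))}}.$$

**Proof.** Put $T_0=n+1$ and $T_\ell=T_{\ell-1}^{\alpha^{\ell+1}}$. We show by induction that $V^\ell=V^\ell_{T_\ell}$. For $\ell=0$ both sides equal $\mathbb F$.

For $\ell\ge1$, the hypotheses of Proposition 10 hold with $d=\ell$ and $N=T_{\ell-1}$, because $K(\ell,N)=0$. The first hypothesis remains true when $N$ grows. We can therefore apply the proposition for $d=\ell,\ell-1,\dots,0$ in turn, each time replacing $N$ by $N^\alpha$. Since $K(-1,T_\ell)=M^\ell$, the last application gives $V^\ell=V^\ell_{T_\ell}$.

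We have $T_n=T$. The second assertion follows by applying Lemma 4 to the difference automaton of Section 2.2. ∎

### 3.4 Complexity Analysis

A DAG of size $T$ does not fit in exponential space. The algorithm instead works with the polynomials, whose monomials have exponentially long descriptions. It uses the fact that zeroness of $\mathbb Q$-weighted word automata is in NC, and hence decidable in polylogarithmic space (Tzeng, 1996; see also Kiefer et al., 2013).

**Theorem 12.** *Equivalence under sharing of MTAs over $\mathbb Q$ is in EXPSPACE.*

**Proof.** We decide whether $[\![A]\!]$ is zero. By Lemmas 4 and 5, it is nonzero if and only if
$$\Lambda(\Gamma_j\cdots\Gamma_1\mathbf 1)\ne0\tag{8}$$
for some gates $\Gamma_1,\dots,\Gamma_j$ on $M^n$. By Theorem 11 we may require $j\le T$, and by linearity we may require the polynomial $g$ in each gate to be a monomial.

Such gates map homogeneous elements to homogeneous elements and lower the degree by at most $m$. If (8) holds, the final element has degree $1$, so all intermediate elements have degree at most $R=mT+1$. They are nonzero, so each $g$ also has degree at most $R$.

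Define a weighted word automaton $\mathcal W$ as follows. Its states are the pairs consisting of a list $p$ and a monomial of degree at most $R$ in $(x_q)_{q\in p}$. Its letters are the gates in which $g$ is a monomial of degree between $1$ and $R$. A letter acts by (2), followed by deletion of all monomials of degree greater than $R$. The initial vector is $\mathbf 1$ and the final vector is $\Lambda$.

By homogeneity, each word has weight either zero or the corresponding left-hand side of (8). No deletion occurs along the witnesses described above. Thus $\mathcal W$ is zero if and only if $[\![A]\!]$ is zero.

As $n\ge2$, the number $n^m$ is at most the input length. States and letters of $\mathcal W$ have descriptions of length polynomial in the input length and $\log R$, which is exponential. A transition weight is a sum of at most $n^{m+1}$ entries of $\mu$, each multiplied by a nonnegative integer no larger than $R^m$. Hence $\mathcal W$ has doubly exponential size, and any bit of its description can be computed in exponential space. Running the polylogarithmic-space zeroness test on $\mathcal W$, and recomputing its input bits when they are needed, takes exponential space. ∎

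## 4. Lower Bounds on Equivalence and Counterexample Size

A *vector addition system with states* (VASS) with $k$ counters has a finite set $C$ of control states, an initial state $c_{\rm in}$, a final state $c_{\rm fin}$, and transitions $\tau_0,\dots,\tau_{h-1}$. Each transition has the form $(c,\mathrm{inc}_a,c')$ or $(c,\mathrm{dec}_a,c')$ with $a\in[k]$. A path from $c_{\rm in}$ to $c_{\rm fin}$ is *feasible* if, for each counter, each prefix has at least as many increments as decrements.

**Theorem 13** (Lipton, 1976; see also Esparza, 1998). *Deciding whether a VASS has a feasible path is EXPSPACE-hard. Moreover, there are VASSs of size polynomial in $r$ that have a feasible path, but none of length less than $2^{2^r}$.*

Our reduction attaches a random bit to each decrement and adds up these bits modulo $2$. The sum is unbiased unless every bit is cancelled by an earlier increment that reads the same node.

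**Theorem 14.** *Let $\Sigma=\{\sigma_0,\sigma_1,\sigma_2\}$, where $\sigma_i$ has arity $i$. Equivalence under sharing over $\Sigma$ is EXPSPACE-hard under polynomial-time reductions. There are inequivalent pairs of automata of size polynomial in $r$ that agree on all DAGs of size less than $2^{2^r}$. Both statements hold for automata with weights in $\{0,1\}$ and for probabilistic automata, even if the two automata agree on all trees.*

**Proof.** Take a VASS. By adding an increment followed by a decrement at the start, we may assume that every path from $c_{\rm in}$ to $c_{\rm fin}$ contains a decrement.

We define automata $A_0$ and $A_1$ that differ only in their final weights. Their states are the tuples
$$(j,c,i,\beta,\varepsilon)\in\mathbb Z_h\times(C\cup\{\bot\})\times\{0,\dots,k\}\times\mathbb Z_2\times\mathbb Z_2.$$
The following transitions have weight $1$, and all others have weight $0$.

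- A $\sigma_0$-node takes the state $(0,c_{\rm fin},0,0,0)$.
- A $\sigma_1$-node whose successor has state $(j,c,i,\beta,\varepsilon)$ takes the state $(j+1,c,0,0,\varepsilon)$.
- Suppose the successors of a $\sigma_2$-node have states $(j,c,i,\beta,\varepsilon)$ and $(j',c',i',\beta',\varepsilon')$. Let $\tau_j=(c_1,o,c_2)$. Put $\hat c=c_1$ if $c=c_2$, and $\hat c=\bot$ otherwise.
  - If $o=\mathrm{dec}_a$, the node may take the state $(0,\hat c,a,\eta,\varepsilon+\eta)$ for either $\eta\in\mathbb Z_2$.
  - If $o=\mathrm{inc}_a$, it takes $(0,\hat c,0,0,\varepsilon+\beta')$ when $i'=a$, and $(0,\hat c,0,0,\varepsilon)$ otherwise.

In $A_\nu$, a state has final weight $1$ if $c=c_{\rm in}$ and $\varepsilon=\nu$, and final weight $0$ otherwise. The construction takes polynomial time.

Fix a DAG $G$. In a run of nonzero weight, the first three components of each state are determined by $G$. In particular, each $\sigma_2$-node carries a fixed transition of the VASS. Let $S$ be the set of nodes that carry decrements. The runs of nonzero weight correspond bijectively to the choices $(\eta_v)_{v\in S}\in\mathbb Z_2^S$.

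The *spine* of $G$ is the path that starts at the root and follows first successors to a leaf. The control component at the root is $c_{\rm in}$ exactly when the transitions on the spine, read from the root, form a path from $c_{\rm in}$ to $c_{\rm fin}$. In that case we call $G$ *valid*. We say that a node $u$ *pays for* $v\in S$ if $u$ carries an increment, $v$ is its second successor, and both concern the same counter. The last component at the root is the linear form
$$\Phi_G(\eta)=\sum_{\substack{v\in S\\ v\text{ on the spine}}}\eta_v\ +\sum_{\substack{u\text{ on the spine}\\ u\text{ pays for }v}}\eta_v$$
over $\mathbb Z_2$. A nonzero linear form takes both values equally often. Hence $[\![A_0]\!](G)\ne[\![A_1]\!](G)$ if and only if $G$ is valid and $\Phi_G$ is the zero form.

Suppose that $G$ is such a DAG. Each decrement $v$ on the spine is then paid for by some increment $u$ on the spine. By acyclicity, $u$ precedes $v$. A node pays for at most one decrement, so the path on the spine is feasible. Its length is at most the size of $G$. Moreover, $G$ is not a tree, since a decrement on the spine has at least two incoming edges.

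Conversely, let $\tau_{j_1}\cdots\tau_{j_L}$ be a feasible path. Match its decrements with distinct earlier increments of the same counters. Build a spine labelled
$$\sigma_2\,\sigma_1^{j_1}\ \sigma_2\,\sigma_1^{j_2}\ \cdots\ \sigma_2\,\sigma_1^{j_L}\ \sigma_0.$$
Let the second successor of each matched increment be its decrement, and let all other second successors be the final leaf. The resulting DAG $G$ is valid. Each $\eta_v$ occurs exactly twice in $\Phi_G$, so $\Phi_G=0$.

Thus $A_0$ and $A_1$ are inequivalent under sharing exactly when the VASS has a feasible path, and every counterexample is at least as large as a shortest such path. The assertions for weights in $\{0,1\}$ follow from Theorem 13 and closure of EXPSPACE under complement.

To obtain probabilistic automata, give the two choices at a decrement weight $1/2$ each. This multiplies both $[\![A_0]\!](G)$ and $[\![A_1]\!](G)$ by $2^{-|S|}$. ∎

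**Remark 15.** All nodes of the counterexample built above lie on its spine, so their unfoldings have different heights. The counterexample is therefore fully compressed, and Theorem 14 also holds for equivalence on fully compressed DAGs.

Theorems 12 and 14 give the classification.

**Corollary 16.** *Equivalence under sharing is EXPSPACE-complete for MTAs over $\mathbb Q$, for probabilistic tree automata with rational weights, and for counting the accepting runs of nondeterministic tree automata.*

## 5. Future Work

The upper bound uses characteristic zero, most substantially in Proposition 2, which limits the number of variables. We do not know whether a doubly exponential bound holds over finite fields.

The proof also uses the freedom to redirect edges, which does not preserve full compression. Multiplicity equivalence on fully compressed DAGs is EXPSPACE-hard by Remark 15, and we leave its decidability open.

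In the exact learning model, Theorem 14 shows that under sharing a Teacher may be forced to return doubly exponential counterexamples, even to a hypothesis that is correct on every tree. It would be interesting to know whether polynomially many queries nevertheless suffice.

## References

S. Anantharaman, P. Narendran, and M. Rusinowitch. Closure properties and decision problems of dag automata. *Information Processing Letters*, 94(5):231–240, 2005.

M. Benedikt, T. Duff, A. Sharad, and J. Worrell. Polynomial automata: Zeroness and applications. In *LICS*, 2017.

M. Berglund, H. Björklund, and F. Drewes. Single-rooted DAGs in regular DAG languages: Parikh image and path languages. In *TAG+13*, pages 94–101, 2017.

J. Böker, Y. Chen, M. Grohe, and G. Rattan. The complexity of homomorphism indistinguishability. In *MFCS*, 2019.

M. Černý and T. Seppelt. Homomorphism indistinguishability, multiplicity automata equivalence, and polynomial identity testing. arXiv:2512.13058, 2025.

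W. Charatonik. Automata on DAG representations of finite trees. Research Report MPI-I-1999-2-001, Max-Planck-Institut für Informatik, 1999.

D. Chiang, F. Drewes, D. Gildea, A. Lopez, and G. Satta. Weighted DAG automata for semantic graphs. *Computational Linguistics*, 44(1), 2018.

A. Conca and J. Herzog. Castelnuovo–Mumford regularity of products of ideals. *Collectanea Mathematica*, 54(2):137–152, 2003.

J. Esparza. Decidability and complexity of Petri net problems: An introduction. In *Lectures on Petri Nets I*, LNCS 1491, 1998.

A. Kanel-Belov and L. H. Rowen. *Computational Aspects of Polynomial Identities*. A K Peters, 2005.

S. Kiefer, A. S. Murawski, J. Ouaknine, B. Wachter, and J. Worrell. On the complexity of equivalence and minimisation for $\mathbb Q$-weighted automata. *Logical Methods in Computer Science*, 9(1), 2013.

R. J. Lipton. The reachability problem requires exponential space. Research Report 62, Yale University, 1976.

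L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:321–328, 1967.

I. Marusic and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16, 2015. arXiv:1405.0514.

D. Novikov and S. Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. *Annales de l'Institut Fourier*, 49(2):563–609, 1999.

C. Procesi. *Lie Groups: An Approach through Invariants and Representations*. Springer, 2007.

C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science*, 6(2):223–231, 1978.

S. V. Sam and A. Snowden. Gröbner methods for representations of combinatorial categories. *Journal of the American Mathematical Society*, 30(1):159–203, 2017.

H. Seidl. Deciding equivalence of finite tree automata. *SIAM Journal on Computing*, 19(3):424–437, 1990.

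W.-G. Tzeng. On path equivalence of nondeterministic finite automata. *Information Processing Letters*, 58(1):43–46, 1996.
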